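# Approximating Randomized Subgame-perfect Equilibria in Turn-based Stochastic Mean-payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the approximate constrained existence problem for subgame-perfect equilibria (SPEs) in finite turn-based stochastic games with mean-payoff objectives. Strategies may use unbounded memory and private randomization. Given $\varepsilon\ge0$, $\delta>0$ and payoff constraints, our algorithm either constructs an $(\varepsilon+\delta)$-SPE that meets the constraints up to $\delta$, or correctly reports that no $\varepsilon$-SPE meets them. The exact problem is undecidable. The number of players is arbitrary, and no stopping or ergodicity assumption is made. The proof replaces any equilibrium by a finite certificate of computable size. The bound we obtain on that size is not elementary.

## 1 Introduction

A strategy profile is a *subgame-perfect equilibrium* (SPE) when no player gains by deviating after any history, including histories that the profile would never produce. An $\varepsilon$-SPE tolerates gains of at most $\varepsilon$. Brice, Raskin and van den Bogaard [BRB21] showed how to decide whether a mean-payoff game has an $\varepsilon$-SPE with payoffs between given thresholds. Their *negotiation function* applies to deterministic arenas and pure strategies. There, every deviation is noticed at once, and afterwards only the deviator has to be held down.

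Randomization is natural in these games, since it restores $\varepsilon$-SPEs in the standard example that has no pure one. But it removes the property just described. A player who should randomize can cheat without ever making a forbidden move. Statistical tests may accuse the wrong player, and someone who deviates infinitely often can exploit these mistakes infinitely often. With chance and randomization, exact constrained existence is undecidable [UW11, Umm10]. We show that its approximate version is decidable.

**Contributions.** We consider finite turn-based stochastic games, in which each player maximizes the expected limit inferior of their average reward. Strategies are arbitrary randomized strategies. Moves are observed, but the probabilities behind them are not. Our algorithm (Theorem 3) takes such a game, rationals $\varepsilon\geq 0$ and $\delta>0$, and thresholds $\bar x,\bar y$. It returns one of two answers:

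- a finite description of an $(\varepsilon+\delta)$-SPE with payoffs between $\bar x-\delta$ and $\bar y+\delta$;
- the correct statement that no $\varepsilon$-SPE has payoffs between $\bar x$ and $\bar y$.

The algorithm searches for a *certificate*, a finite object whose validity is expressible in the theory of the reals. Certificates yield equilibria (Theorem 1), and equilibria yield certificates of computable size (Theorem 2). The second statement needs three ingredients.

First, the players may realize their payoffs through an arbitrarily long exchange of small lotteries. We shorten such exchanges by a smoothing argument (Lemma 1).

Second, a rounding error in favor of a player can be collected again and again. Several suspects may therefore have to be held *exactly* to their bounds at the same time. We order them in a *stack*, in which each position has its own scale of precision (Lemmas 3 and 4).

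Third, an infinite sequence of deviations must not yield a high average reward. We show that finite punishments of computable length suffice (Lemmas 5 and 6).

**Related works.** For pure strategies in deterministic arenas, the exact problem is decidable [BRB21] and NP-complete [BRB22]. Ummels and Wojtczak proved undecidability for Nash equilibria in stochastic games [UW11], and the argument carries over to SPEs [Umm10, BHT26].

The closest positive results concern Nash equilibria. Asadi, Brice, Chatterjee and Thejaswini [ABCT25] approximate stationary ones in turn-based games with terminal rewards. Brice, Henzinger and Thejaswini [BHT26] allow unrestricted strategies and concurrent moves, in stopping games. Neither setting raises the last two difficulties above. It has been conjectured that randomized $\varepsilon$-SPEs always exist in mean-payoff games for $\varepsilon>0$ [KFSV16, Bri26]. We neither use nor prove that statement.

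We borrow several ideas. Labelling histories with promised payoffs goes back to [APS90]. Sequences of lotteries that leave the randomizing player indifferent are close to the bi-martingales of [AH86], and Braverman and Schneider [BS16] bound the number of rounds in a related problem. Smoothing a translation-invariant inequality is a technique of Krylov [Kry00]. Lemma 2 is a finite version of a result of Alon, Gunby, He, Shmaya and Solan [AGHSS24]. The offsets in our stacks resemble the player-specific punishments of [FM86].

**Structure of the paper.** Section 2 gives the background. Section 3 defines plans and certificates. Section 4 introduces stacks, and Section 5 handles infinitely many deviations. Section 6 gives the algorithm. The proofs are in the appendices.

## 2 Background

**Definition 1 (Game).** A *game* consists of:

- a set $\Pi$ of $k\ge2$ players;
- a finite graph $(V,E)$ without dead ends, in which every state is reachable from an initial state $v_0$;
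- a partition of $V$ into states controlled by each player and *chance states*;
- positive rational probabilities on the edges leaving each chance state, summing to $1$;
- rational rewards $\pi:E\to[0,1]^\Pi$.

The payoff $\mu_j$ of player $j$ in a play is the limit inferior of the averages of $\pi_j$.

The range $[0,1]$ is only a normalization. We fix a rational $p\in(0,1/2]$ below all chance probabilities. Distances are in the supremum norm. A *history* is a finite path from $v_0$. A *strategy* of $j$ maps each history ending in a state of $j$ to a distribution on its successors.

**Definition 2 ($\varepsilon$-SPE).** Given a strategy profile and a history $h$, let $w_j(h)$ be the expectation of $\mu_j$ in the subgame after $h$. Let $b_j(h)$ be the supremum of that expectation over all strategies of $j$. The profile is an *$\varepsilon$-SPE* if $b_j(h)\le w_j(h)+\varepsilon$ for all $j$ and $h$. Its *payoff* is $w(v_0)$.

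**Example 1** (see [BRB21, Bri26]). Two players pass a token back and forth, with unnormalized rewards $(0,3)$. The first may stop the game with payoffs $(1,1)$, and the second with payoffs $(2,2)$. There is no pure $\varepsilon$-SPE for $\varepsilon<1$. For $\varepsilon\in(0,1)$, one obtains a randomized $\varepsilon$-SPE by letting the second player always stop, and the first stop with probability $\varepsilon$ at each turn. No finite history reveals whether the first player really randomizes.

An *end component* is a set $C$ of states that is strongly connected, contains an edge, and contains all successors of its chance states. Let $\mathrm P(C)$ be the convex hull of the mean reward vectors of the recurrent classes of pure positional profiles that stay in $C$. Let $\mathrm P(C)^\llcorner$ be the set of vectors $f$ for which there are $f^1,\dots,f^k\in \mathrm P(C)$ with $f^j\ge f$ and $f^j_j=f_j$ for all $j$.

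We use the following standard facts on Markov decision processes [Put94, dA97].

**Proposition 1.**

(a) Under any profile, almost surely, the states seen infinitely often form an end component $C$, and all accumulation points of the average rewards lie in $\mathrm P(C)$. In particular $\mu\in \mathrm P(C)^\llcorner$.

(b) From $\alpha>0$ one can compute $C_0$ with the following property. For each $f\in \mathrm P(C)$ there is a pure finite-memory profile $\tau_f$ that stays in $C$. Under it, from any state of $C$, the sum of the first $t$ rewards of $j$ is a centered martingale with increments at most $C_0$, plus a term within $\alpha t/2+C_0-1$ of $tf_j$.

(c) One can compute $C_1$ with the following property for all costs $c:E\to[-3,3]$. Call an end component *nonpositive* if it contains a recurrent class, as above, of mean cost at most $0$. If $U\subseteq V$ contains no nonpositive end component, then some $\phi:V\to[-C_1,C_1]$ satisfies $\mathbb E[c(uv)+\phi(v)]\ge\phi(u)$ for every move from every $u\in U$. In a nonpositive end component, some positional profile stays inside and satisfies the reverse inequality for some such $\phi$.

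For (b), one cycles through at most $k+1$ positional profiles, for suitable durations.

## 3 Plans and certificates

### 3.1 Plans

We fix a finite set of *coordinates*, some of which are *owned* by a player.

**Definition 3 (Plan).** A *plan* is a rooted tree in which each node $s$ has a state and a vector $z(s)$, its *label*. The children $s'$ of an inner node correspond to distinct edges leaving its state, and have probabilities $q(s')$ summing to $1$. At a chance state, these are all the edges, with their given probabilities. For every coordinate $d$ we require

$$z_d(s)\ge\sum_{s'}q(s')z_d(s'),\qquad\text{and}\qquad z_d(s)\ge\max_{s'}z_d(s')\ \text{ if the owner of $d$ controls $s$.}\tag{1}$$

A child of probability $0$ is *null*. Plans have no null children unless we say so. A player *steers* a plan by choosing the children, null or not, of their own nodes.

A plan *$e$-shadows* a family of labelled objects if each node is assigned one of them, its *shadow*, with the same state and a label at distance at most $e$.

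We use two operations freely. Translating all labels preserves (1). Also, suppose that we graft plans at some leaves, and that their root labels exceed the leaf labels by some errors. Then (1) is restored by adding to each $z_d(s)$ the largest expected sum of errors that the owner of $d$ can collect below $s$. For an unowned coordinate we add the plain expectation.

**Lemma 1 (Compression, App. A).** From $\rho,\zeta\in(0,1)$ and the coordinates, one can compute $N$ with the following property. Let $P$ be a finite plan with labels in $[-1,2]$, which reaches a set of *good* leaves with probability at least $1-\zeta$. Then some plan $P'$ of depth at most $N$ has the same root state and label, $\rho$-shadows $P$, and reaches a leaf with a good shadow with probability at least $1-2\zeta$.

Suppose moreover that some good leaves are declared *side* leaves, and that every inner node has a non-side child. Then we can also ensure two *side conditions*:

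- a node of $P'$ shadowing a side leaf is a leaf, and its parent has the same state as the parent of its shadow;
- every inner node of $P'$ has a child that does not shadow a side leaf.

**Lemma 2 (Blame, App. B).** Let a set of leaves of a finite plan have probability at most $\zeta$. One can blame a player at each of them so that, however a player $j$ steers, a leaf blaming someone else is reached with probability at most $k\zeta^{1/(k+1)}$.

### 3.2 Certificates

The coordinates are now $b_j,u_j,l_j$ for $j\in\Pi$. Player $j$ owns $b_j$, and the others are unowned. They are upper bounds on the best payoff of $j$, on the expectation of $\mu_j$, and on the expectation of $1-\mu_j$.

**Definition 4 (Certificate).** A *certificate* with parameters $\alpha,\Delta,N$ is a finite set of finite plans, called *blocks*. Their labels are nonnegative, and their inner nodes have a child, possibly null, for every edge. Each leaf is of one of two kinds.

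- A *checkpoint* blames a player. It points to two blocks rooted at its state, its *safe* block and its *main* block.
- A *settlement* specifies an end component $C$ containing its state, and $f\in \mathrm P(C)^\llcorner$ with witnesses $f^1,\dots,f^k$. For each edge $uv$ with $u\in C$ controlled by a player $j$, it has a *link*, which is a checkpoint at $v$ blaming $j$.

The following conditions must hold.

- **(C1)** At every node that is not a checkpoint, $b_j+l_j\le1+\varepsilon+\Delta$.
- **(C2)** At a settlement, $b_j,u_j\ge f_j+\alpha$ and $l_j\ge1-f_j+\alpha$. Moreover, $b_j$ is at least its value at each link blaming $j$.
- **(C3)** Let $s$ be a checkpoint blaming $i$. Its safe block has depth at most $N$ and root label at most $z(s)$. Its main block has root label at most $z(s)+\Delta$, and at most $b_i(s)$ in coordinate $b_i$.
- **(C4)** In each block, checkpoints have total probability at most $1/100$. However $j$ steers, those blaming another player have probability at most $1/100$.
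- **(C5)** Let $s$ be a checkpoint blaming $i$. Every pure steering of its main block by $i$ satisfies $\mathbb E[b_i(\text{leaf})]<b_i(s)$ or $\mathbb E\big[\sum(\pi_i-b_i)\big]\le-N-2C_0$. The sum is over the steps of the block, with $b_i$ read at the current node.
- **(C6)** An *initial* block is rooted at $v_0$, with $u_j\le y_j+\Delta$ and $l_j\le1-x_j+\Delta$ at its root.

Safe blocks keep the promises made to all players. Main blocks punish one player for deviating repeatedly, and may concede $\Delta$ to the others. They will be used only when the whole record of blames points to that player.

**Theorem 1 (App. C).** A certificate describes an $(\varepsilon+5\Delta)$-SPE with payoff between $\bar x-3\Delta$ and $\bar y+3\Delta$.

## 4 Zones and stacks

In Sections 4 and 5 we fix an $\varepsilon$-SPE $\sigma$ and a rational $\alpha\in(0,1/(100k)]$. We label each history $h$ with $z(h)=(b_j(h),w_j(h),1-w_j(h))_j$. These labels satisfy (1), null children included. We put

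$$\lambda_j(v)=\inf\{b_j(h): h\text{ ends in }v\},\qquad g(t)=t+\alpha(3-t^2).$$

The function $g$ is concave and increasing on $[-1,2]$, and $t+2\alpha\le g(t)\le t+3\alpha$ on $[0,1]$.

Let $a_0>0$ be a constant, fixed in Section 4.2. A history $h$ is *settled* if its last state lies in an end component $C(h)$ such that:

- $w(h)$ is within $\alpha$ of a point of $\mathrm P(C(h))^\llcorner$;
- $b_j(h)\ge\lambda_j(v)-a_0$ for every $j$ and every successor $v$ of a state of $j$ in $C(h)$.

From any history, $\sigma$ almost surely reaches a settled one. Indeed, $w$ converges to $\mu$ and the supermartingales $b_j$ converge, so Proposition 1(a) applies.

The *coarse color* of $h$ consists of its last state and the cell of $z(h)$ in a grid of mesh $\alpha$. Its *$\rho$-color* consists of its coarse color, its cell in a grid of mesh $\rho$, and $C(h)$ if $h$ is settled.

### 4.1 Zones

**Definition 5 (Zone).** A *zone* is a pair of sets of histories $X\subseteq A$. The elements of $X$ are its *exits*. It is *$e$-live* if, for each $h\in A$, some finite plan with the root state and label of $h$ $e$-shadows $A$ and reaches a leaf shadowing an exit with probability greater than $1/2$.

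Grafting translated plans at the unsuccessful leaves, $J$ times in all, gives success probability greater than $1-2^{-J}$ and precision $Je$. The zone of all histories, with the settled ones as exits, is $0$-live.

We now restrict a zone so that a player $j$ is held at a level $\theta\in[0,1]$. Let $\rho\le\min(p,\alpha)$. For a $\rho$-color $\kappa$ meeting $A$, let $U(\kappa)$ be the infimum of $b_j$ on $A\cap\kappa$. Let $n_\rho$ bound the number of $\rho$-colors, and put $\eta_t=(\alpha\rho/1000)^{3^t}$. By the pigeonhole principle there is $t\in\{1,\dots,n_\rho+1\}$ such that, with $\eta=\eta_t$ and $\gamma=\eta_{t-1}=\eta^{1/3}$,

$$|U(\kappa)-\theta|\notin(\eta,\gamma]\quad\text{for all }\kappa.\tag{2}$$

A color is *neutral* if $U(\kappa)\le\theta+\eta$, and *low* if $U(\kappa)<\theta-\gamma$. A neutral color is *releasing* if it has a *release plan*. This is a plan of depth at most $1$ such that:

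- its root has the state of $\kappa$ and a label within $7\rho$ of those in $\kappa$;
- its root is not an inner node controlled by $j$;
- its leaves are histories of $A$, with their exact labels;
- $\mathbb E[g(b_j(\text{leaf}))]\le g(\theta)-\eta$.

Low colors are releasing, with a plan of depth $0$. We apply these adjectives to histories of $A$ through their colors.

**Lemma 3 (App. D).** Let $A'$ be the set of neutral histories of $A$, and $X'$ the set of those that are releasing or belong to $X$. If $(A,X)$ is $e$-live with $3e\le\eta$, then $(A',X')$ is $2\rho$-live.

### 4.2 Stacks

We define constants for $r=k,k-1,\dots,0$, starting from $a_k=\alpha/100$. Given $a_r$, choose $J_r$ with $k\,(2^{1-J_r})^{1/(k+1)}\le a_r$, and put $\rho_r=\min(p,a_r/(10J_r))$. If $r>0$, let $a_{r-1}$ be one hundredth of the smallest value that $\eta$ can take when $\rho=\rho_r$. These constants do not depend on $\sigma$.

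**Definition 6 (Stack).** The empty sequence is a stack. Its zone consists of all histories, with the settled ones as exits. Let $S$ be a stack of length $r-1$ with zone $(A_S,X_S)$. Let $j$ be a player not in $S$, and $\kappa$ a coarse color meeting $A_S$. Put $\theta=\inf_{A_S\cap\kappa}b_j$. Then $S\cdot(j,\theta)$ is a stack, and its zone is given by Lemma 3 with $\rho=\rho_r$.

The zone of a stack of length $r$ is $2\rho_r$-live. The number of stacks has a computable bound.

For a coarse color $\kappa$ meeting $A_S$, fix $h_{S,\kappa}\in A_S\cap\kappa$. A checkpoint *of type* $(S,\kappa)$ has the following label:

- $b_j=g(\theta)+t\alpha$, if $(j,\theta)$ is at position $t$ in $S$;
- $b_j=g(b_j(h_{S,\kappa}))+(k+1)\alpha$, if $j$ is not in $S$;
- $z_d=z_d(h_{S,\kappa})+3\alpha$, if $d$ is unowned.

The offsets $t\alpha$ are what makes the construction close. When the player at position $t$ is released, that player gains only a tiny margin $\eta$. All later players are released too, but each of them gains a margin $\alpha$, because their new position will be smaller. The earlier players stay in the stack, and their precision is much finer than $\eta$.

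**Definition 7 (Safe blocks).** For $h\in A_S$ with $|S|=r$, we define $B(S,h)$ by induction on $r$.

1. Suppose that $h$ is releasing at some position of $S$, and let $t$ be the first one. Use its release plan, and replace each leaf $h'$ by $B(S_{<t},h')$.
2. Otherwise, if $h$ is an exit, it is settled. Use a settlement with component $C(h)$ and a vector $f$ within $\alpha$ of $w(h)$.
3. Otherwise, iterate liveness $J_r$ times and apply Lemma 1 with precision $\rho_r$. The result $a_r$-shadows $A_S$. Cut it at the first nodes whose shadows $h'$ are exits, and replace those nodes by $B(S,h')$. The other leaves become checkpoints, with blames given by Lemma 2. Such a leaf, with a shadow of coarse color $\kappa$, has type $(S,\kappa)$ if the blamed player is in $S$. Otherwise it has type $(S',\kappa)$, where $S'$ extends $S$ by that player, using $\kappa$.

Each missing edge $uv$ of a player $j$ becomes a null checkpoint blaming $j$. Links are treated in the same way. The stack of such a checkpoint has the single entry $(j,\lambda_j(v))$, except that we use $\min(\theta,\lambda_j(v))$ if $S$ begins with $(j,\theta)$. Its color is any coarse color of $v$ that meets the zone of this stack.

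Nodes other than checkpoints receive the least labels that satisfy (1) and (C2).

**Lemma 4 (App. E).** The blocks $B(S,h)$ are well defined, have computably bounded depth, and satisfy (C4). With $r=|S|$, their root labels satisfy:

1. $b_j\le g(\theta)+t\alpha$ if $(j,\theta)$ is at position $t$ in $S$, strictly so if the first position at which $h$ is releasing is $t$;
2. $b_j\le g(b_j(h))+(r+1)\alpha+10a_r$ if $j$ is not in $S$;
3. $z_d\le z_d(h)+2\alpha+10a_r$ if $d$ is unowned.

Moreover, every node other than a checkpoint has a label at most $z(h')+(k+6)\alpha$, for some history $h'$ with its state. At the root one can take $h'=h$.

In particular, $B(S,h_{S,\kappa})$ can serve as the safe block of the checkpoints of type $(S,\kappa)$.

## 5 Infinitely many deviations

Fix a stack with one entry $(i,\theta)$, and let $A$ be the set of its neutral histories. In this section we drop the coordinate $b_i$. The *cost* of an edge is $c=\pi_i-\theta-3\alpha$.

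**Definition 8 (Strike).** A *strike* is a finite plan in which each inner node of $i$ has a child, possibly null, for every edge. Every node has a shadow $h\in A$ and a label between $z(h)$ and $z(h)+30\alpha$. Shadows of inner nodes are not releasing.

The strike has *strength* $K$ if every pure steering by $i$ either reaches a leaf with a releasing shadow with positive probability, or has expected total cost at most $-K$.

A punishment may rely on an event of very small probability that $i$ cannot avoid. The following trees describe such events.

**Definition 9 (Trap).** A *trap* is a finite plan whose nodes are divided into *spine* nodes and *side* leaves. The root is on the spine. An inner node of $i$ has a child, possibly null, for every edge, and all its children are on the spine. Every other inner node has exactly one spine child, and no null child. The leaves on the spine are the *goals*.

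**Lemma 5 (App. F).** One can compute $N_1$ and $\beta>0$ with the following property. Every trap with labels in $[0,3/2]$ is $\alpha$-shadowed by a trap of depth at most $N_1$, in which the spine child of each node not controlled by $i$ has probability at least $\beta$. Inner nodes shadow inner nodes, and goals shadow goals. The two roots have the same state and labels within $\alpha$.

**Lemma 6 (App. G).** From $K$ one can compute a depth bound with the following property. For each coarse color $\kappa$ meeting $A$, there is a strike of strength $K$ within that bound. Its root has the state of $\kappa$, and a label at most $z(h)+21\alpha$ for all $h\in\kappa$.

Strikes followed by safe blocks give the main blocks.

**Theorem 2 (App. H).** There is an absolute constant $c_0$ with the following property. If an $\varepsilon$-SPE has payoff between $\bar x$ and $\bar y$, then there is a certificate with parameters $\alpha$, $\Delta=c_0k\alpha$ and $N$. Both $N$ and a bound on its number of nodes are computable from the game and $\alpha$.

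## 6 Conclusion: algorithm and complexity

**Theorem 3.** There is an algorithm that takes a finite turn-based stochastic mean-payoff game, rationals $\varepsilon\ge0$ and $\delta>0$, and rational thresholds $\bar x,\bar y$. It either outputs a finite description of a randomized $(\varepsilon+\delta)$-SPE with payoff between $\bar x-\delta$ and $\bar y+\delta$, or correctly reports that no randomized $\varepsilon$-SPE has payoff between $\bar x$ and $\bar y$.

*Proof.* Choose $\alpha\le1/(100k)$ with $5c_0k\alpha\le\delta$. Enumerate the finitely many shapes of certificates within the bound of Theorem 2. For a fixed shape, conditions (1) and (C1)–(C6) form a first-order formula over the reals. Its unknowns are the probabilities, the labels and the vectors $f^j$. Indeed, each block has finitely many pure steerings, and each $\mathrm P(C)$ is a rational polytope.

Such formulas are decidable, and a satisfiable one has a computable algebraic solution [Tar51]. If we find a solution, Theorem 1 gives the profile. If we find none, Theorem 2 justifies the negative answer. ∎

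**Corollary 1.** Consider the infimum of the numbers $t\ge0$ for which some randomized $t$-SPE has payoff between $\bar x-t$ and $\bar y+t$. It can be computed to any precision.

*Proof.* Run the algorithm with $\varepsilon=t$ and the thresholds widened by $t$. A positive answer shows that the infimum is at most $t+\delta$. A negative answer shows that it is at least $t$. ∎

The profile in Theorem 3 is finitely described, but it uses unbounded memory, namely the list of blames and the running averages. Our size bound is not elementary, and we make no claim about the optimal complexity. The proof uses the fact that the game is turn-based, and does not cover concurrent games.

## A Proof of Lemma 1

Put $r=\rho/10$. The small constants $e,t_0,\tau,\xi$ and the integer $m$ will be chosen in that order. None of them depends on $P$.

**A smooth function.** Call a plan *admissible* if it shadows $P$ at distances strictly less than $5r$, satisfies the side conditions, and its root does not shadow a side leaf. Consider the admissible plans of depth at most $n$ with root $(v,z)$. Let $F_n(v,z)$ be the infimum of their probabilities of ending without a good shadow, or $1$ if there is no such plan.

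The function $F_n$ is upper semicontinuous, since small translations preserve admissibility. It is nonincreasing in $n$, and equals $1$ outside a fixed bounded set. Let $G_n$ be its convolution in $z$ with a fixed $C^3$ density supported in the open ball of radius $r$. The derivatives of $G_n$ up to order three have computable bounds independent of $n$.

Given $m$ and $\xi$, the pigeonhole principle applied to the integrals of $F_0,F_m,F_{2m},\dots$ gives a computably bounded $n$ with $G_n-G_{n+m}\le\xi$ everywhere. Write $G=G_n$, and give $G$ the value $0$ at nodes shadowing side leaves. It vanishes at all good leaves of $P$.

A *gadget* is an admissible plan of depth at most $m$ that $4r$-shadows $P$. Its translates by less than $r$ are admissible. Grafting plans at their leaves, and averaging over the translations, gives

$$G(\text{root})\le\mathbb E[G(\text{leaf})]+\xi\quad\text{for every gadget.}\tag{3}$$

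**Sojourns.** Let $\Psi(z)=\sum_d(3-z_d)^2$. By (1), $\Psi$ is a submartingale along $P$. Between stopping times, its expected increase is at least the expected squared displacement of the label.

Cut each branch into *phases*. A phase ends when the label leaves the box of radius $r$ around its initial value. The expected number of phases has a computable bound.

Fix a phase. Call a node of $P$ *inside* if it is not a side leaf and its label is in the box. Keep the edges of the game that join some inside node to an inside child. Consider the maximal end components of this subgraph, where a chance state must keep all its edges. A *sojourn* is a maximal run of the phase within one such component $C$.

After collapsing these components, no end component remains. Hence there is a computable bound $R$ on the expected total number of sojourns and of steps outside sojourns.

Choose $m$ so that, in any such $C$, any state can be reached from any other within $m$ steps with probability at least $1-\xi$. Doing so at a constant label in the box of radius $3r$ is a gadget. So the functions $G(v,\cdot)$, for $v\in C$, agree up to $2\xi$ on that box. Let $G_C$ be one of them.

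We apply (3) to three one-step gadgets, with displacement of order $t_0$. Take $t_0$ small in terms of $e$, and then $\xi$ much smaller than $et_0^2$. Taylor's formula gives the following on the box of radius $2r$.

(a) Lowering one coordinate is a gadget. Hence $\partial_dG_C\le e$.

(b) Suppose that $v\in C$ has two kept edges in $C$. Let $y$ be a direction that vanishes on the coordinates owned by the controller of $v$. Splitting the label along $y$ at $v$ is a gadget. At a chance state, we split between one edge and all the others. Hence $y^\top\nabla^2G_C\,y\ge-e\|y\|_2^2$.

(c) Let $s$ be a player's node in the sojourn, with label $z$. Suppose that some of its children stay in the sojourn and others leave it. Let $\bar G$ and $\bar z$ be the conditional means of $G$ and of the label over the leaving children. In $\bar z$, reset the coordinates owned by that player to their values in $z$. Put $z_t=z+t(z-\bar z)/(1-t)$.

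Use the leaving children with total probability $t_0$, and one staying edge with label $z_{t_0}$. This is a gadget. Hence $\bar G-G_C(z)+\nabla G_C(z)\cdot(z-\bar z)\ge-e/2$. For a suitable $\tau<\min(p,r/10)$ and all $t\le\tau$, it follows that

$$G_C(z)\le t\bar G+(1-t)G_C(z_t)+et.$$

**Summation.** Let $H=G+e\Psi$ and $H_C=G_C+e\Psi$. By (a) and (b), $H_C$ is nonincreasing in each coordinate and convex along the directions in (b).

Consider a step that leaves its sojourn with probability $t\le\tau$. At a chance state, this forces $t=0$. By (1), $z_t$ dominates the mean label of the staying children, with the owned coordinates reset as above. Apply (c), then monotonicity, then convexity, then monotonicity again. We obtain

$$H_C(z)\le t\,\mathbb E[H\mid\text{leave}]+(1-t)\,\mathbb E[H_C\mid\text{stay}]+et .$$

The expected sum of these numbers $t$ is at most $R$.

The expected number of other steps is at most $R+R/\tau$. Each of them is itself a gadget, and loses $O(\xi)$ by (3). Passing between $H$ and $H_C$ also loses $O(\xi)$. Summing along $P$ gives

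$$G(\text{root})\le\zeta+e(R+\sup\Psi)+O(\xi R/\tau).$$

This is less than $2\zeta$ for small enough $e$ and $\xi$. So $F_n<2\zeta$ at some label within $r$ of the root label. Translating the corresponding plan back gives $P'$. ∎

## B Proof of Lemma 2

Let $\varphi(s)$ be the probability of reaching the given set from $s$. Along a branch ending in that set, the product of the ratios $\varphi(\text{child})/\varphi(\text{parent})$ is at least $1/\zeta$. Group its factors by controller, counting chance as one controller. Some group has product at least $\zeta^{-1/(k+1)}$. Blame the controller of such a group, or any player if it is chance.

When $j$ steers, the product of each of the other $k$ groups is a nonnegative martingale starting at $1$. Here ratios are set to $1$ once $\varphi=0$. Markov's inequality gives the bound. ∎

## C Proof of Theorem 1

**The profile.** The players follow the probabilities of the current block, starting with the initial one. At a checkpoint, they append the blamed player $i$ to a list. They *switch* to the main block if, in every nonempty suffix of the list, more than half of the entries are $i$. Otherwise they use the safe block.

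At a settlement, they play the profiles $\tau_{f^j}$ in cyclic order, starting with a player $j$ who is most frequent in the list. The phase for $f^j$ ends once the history has doubled in length and its average reward is within $\alpha$ of $f^j$. If a player leaves the prescribed edge, they go to the corresponding link.

Suppose that nobody deviates in a settlement. By Proposition 1(b), almost surely every phase ends, and $\mu$ is within $\alpha$ of $f$.

**The labels.** Fix a history, its current node $s$, and a strategy of a player $j$. Call a blame *false* if it names another player. After the first checkpoint, each blame is false with conditional probability at most $1/100$.

Consider the $t$-th checkpoint after the first. A switch there for another player requires more than $t/2$ false blames among those $t$. This has probability at most $2^t100^{-t/2}=5^{-t}$. So the expected number of such switches is at most $2$.

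Apart from them, the current label $b_j$ is a supermartingale. It therefore converges to some $b_\infty$, with $\mathbb E[b_\infty]\le b_j(s)+2\Delta$.

If nobody deviates, the expected number of checkpoints is at most $2$, and the play almost surely ends in a settlement. Hence

$$1-l_j(s)-2\Delta\le\mathbb E[\mu_j]\le u_j(s)+2\Delta.$$

By (C1) and (C6), it remains to show that $\mu_j\le b_\infty$ almost surely when $j$ deviates.

**The payoff of a deviator.** If there are finitely many checkpoints, this follows from (C2). Otherwise, false blames almost surely have upper density at most $1/100$. So $j$ is eventually the most frequent player in the list.

Every checkpoint without a switch for $j$ ends an interval of blames that is at least half false. Selecting disjoint intervals from right to left shows that these checkpoints have upper density at most $1/50$.

If infinitely many phases for vectors $f^j$ are completed, then (C2) gives $\mu_j\le b_\infty$ directly. Otherwise, every settlement is eventually left during its first phase, which is the phase for $f^j$.

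By (C5) and finiteness, there is $M\ge0$ such that

$$\mathbb E\Big[\sum(\pi_j-b_j)+M\big(b_j(\text{leaf})-b_j(\text{checkpoint})\big)\Big]\le-N-2C_0$$

for every steering of the main block of a checkpoint blaming $j$. The same expression is at most $N$ in a safe block. A first phase for $f^j$ adds at most $C_0$, up to a martingale. The terms in $M$ telescope, and switches for other players occur only finitely often.

By backward induction in each block, the partial sums of $\pi_j-b_j$ are therefore at most

$$(\text{a martingale with bounded increments})+O(1)+(N+C_0)(n_{\rm safe}-n_{\rm main}).$$

Here $n_{\rm safe}$ and $n_{\rm main}$ count the blocks used so far. The last term is eventually negative, and the martingale is almost surely sublinear. Hence $\mu_j\le b_\infty$. ∎

## D Proof of Lemma 3

Take a neutral color, and a history $h_0\in A$ of that color with $b_j(h_0)\le\theta+2\eta$. Iterating liveness three times gives a plan from $h_0$ that $\eta$-shadows $A$ and succeeds with probability greater than $7/8$.

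We *clean* this plan from the root downwards. At each node, we delete the children whose shadows are not neutral, and renormalize. Let $m(s)$ be the sum of the probabilities deleted at the strict ancestors of $s$. Put

$$M(s)=\max(b_j(s)-\theta+2\eta,\,0),\qquad \tilde M(s)=M(s)+\gamma\, m(s)/2 .$$

We stop at $s$ if its shadow is in $X'$, or if $\tilde M(s)\ge16\eta$. In the second case we call $s$ *high*. Let $s$ be an inner node at which we do not stop. Then $b_j(s)\le\theta+14\eta$.

**Nodes of $j$.** Every child has a smaller or equal label $b_j$. So its shadow is neutral by (2), and $M$ does not increase.

**Other nodes.** We claim that no child has a low shadow. Suppose that one does. Replace all children by their shadows. Replace the low one, if necessary, by a history of the same color with $b_j<\theta-\gamma$. At a player's node, mix the distribution with weight $\rho$ towards that child. At a chance node, its probability is already at least $p\ge\rho$.

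The mean of $b_j$ over the children is at most $\theta+15\eta$. By the expansion of $g$ at $\theta$, the mean of $g(b_j)$ is at most

$$g(\theta)+15\eta-\alpha\rho\gamma^2\le g(\theta)-\eta .$$

Raising the root label by $5\rho$ restores (1). This is a release plan, so we would have stopped at $s$. The claim follows.

By (2), all children thus have labels $b_j\ge\theta-2\eta$, and the mean of $M$ is at most $M(s)$. Deleted children have $M\ge\gamma$. So their total probability $q$ is at most $16\eta/\gamma<p$, and nothing is deleted at chance nodes. After renormalization, the mean of $M$ is at most

$$\frac{M(s)-q\gamma}{1-q}\le M(s)-q\gamma/2 .$$

**Conclusion.** The process $\tilde M$ is a nonnegative supermartingale, however $j$ steers, and it starts at most at $4\eta$. So a high node is reached with probability at most $1/4$.

We always have $m\le48\eta/\gamma\le\rho/10$. Hence cleaning multiplies the probability of any branch by at most $1.1$. The cleaned plan therefore reaches a shadow in $X'$ with probability greater than $1/2$.

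Subtracting $3m(s)$ from each label restores (1). A translation by at most $\rho$ moves the root to any given history of the same color. The total precision is at most $2\rho$. ∎

## E Proof of Lemma 4

**The checkpoints for missing edges and links exist.** The number $\lambda_j(v)$ is the infimum of $b_j$ over some coarse color of $v$. So $(j,\lambda_j(v))$ is a stack whose zone meets that color.

Now suppose that $S$ begins with $(j,\theta)$. A neutral color contains a history with $b_j\le\theta+2\eta$. If its state is controlled by $j$, every successor $v$ has $\lambda_j(v)\le\theta+2\eta$. Colors record $C(h)$, so the links of a settlement similarly satisfy $\lambda_j(v)\le\theta+2\eta+a_0$. In both cases, (2) shows that $v$ has a neutral history.

All these checkpoints have $b_j\le g(\lambda_j(v))+\alpha$.

**Depth and (C4).** A branch crosses at most one compressed plan for each length $r$. That plan ends in a checkpoint with probability at most $a_r$, and gives a false blame with probability at most $a_r$. Since $\sum_r a_r\le1/100$, condition (C4) follows. The depth bound comes from Lemma 1.

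We prove the remaining claims by induction on $r$, treating exits first. The function $g$ is $2$-Lipschitz, and applying it to one coordinate preserves (1).

**Item 2.** At a settlement, $f_j+\alpha\le b_j(h)+2\alpha\le g(b_j(h))$. Its links have $b_j\le g(b_j(h))+\alpha+2a_0$.

At an exit released at position $t$, the induction hypothesis gives $b_j\le g(b_j(h))+t\alpha+2a_t+10a_{t-1}$. So at every exit, item 2 holds with error $3a_r$.

Now consider a compressed plan. A leaf with shadow $h'$ that blames $j$ places $j$ at position $r+1$, with a level at most $b_j(h')$. Thus exits, leaves blaming $j$, and null checkpoints of $j$ all have $b_j$ at most

$$g(\text{label in the compressed plan})+(r+1)\alpha+5a_r .$$

For a null checkpoint we use the label of its parent. The leaves blaming other players exceed this bound by at most $1$. They have probability at most $a_r$, however $j$ steers. This proves item 2.

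**Item 3.** The argument is the same. At settlements the excess is at most $2\alpha$, and checkpoints have probability at most $a_r$.

**Item 1.** The leaves of a compressed plan that are checkpoints keep $(j,\theta)$ at position $t$. Every $h'\in A_S$ has $b_j(h')\le\theta+a_t$. So at settlements, $f_j+\alpha\le g(\theta)+\alpha$.

Null checkpoints and links of $j$ satisfy the bound by construction if $t=1$. If $t>1$, they satisfy it because their offset is only $\alpha$.

It remains to consider an exit first released at position $t'$.

- If $t'>t$, item 1 applies to the leaves of the release plan.
- If $t'=t$, item 2 for $S_{<t}$ gives $b_j\le g(\theta)-\eta+t\alpha+10a_{t-1}<g(\theta)+t\alpha$.
- If $t'<t$, item 2 gives $b_j\le g(\theta)+t'\alpha+5a_t\le g(\theta)+t\alpha$.

**The last claim.** A checkpoint that ends a compressed plan has a shadow $h'$ that is not an exit. So $h'$ is not low at any position, and each level $\theta$ in the stack is at most the corresponding $b_j(h')+\eta$. The label of the checkpoint is therefore at most $z(h')+(k+5)\alpha$.

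The same bound holds at settlements. It also holds for the owned coordinate of null checkpoints, relative to the shadow of their parent. It propagates upwards by (1). The shadowing errors along a branch add up to less than $\alpha$. ∎

## F Proof of Lemma 5

Let $\mathcal T$ be the given trap, and let $\rho\le p$ be small in terms of $\alpha/k$. In this proof, the *color* of a spine node is its state and the cell of its label in a grid of mesh $\rho$. Let $n$ bound the number of colors.

For a player $m\ne i$, *$m$-steering* means that $m$ always chooses the spine child. We build a new trap by grafting. All grafting errors occur on the spine, so $m$-steering maximizes their expected sum among the steerings of $m$. We will bound that sum by $O(k\rho)$, from every node and in every coordinate.

**Pieces.** Fix $m\ne i$ and an inner spine node $s$. Follow a path from $s$ along which $b_m$ does not increase:

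- at a node of $m$, take the spine child;
- at any other node, take a non-null child whose $b_m$ is not larger.

Stop at a leaf, or as soon as the probability of the path is at most $\rho$. Call the endpoint *designated*. If it is an inner node, denote it by $\mathrm{next}(s)$. If it is a side leaf, its parent is controlled by neither $i$ nor $m$.

If the last step is taken by a player, mix its distribution with weight $\rho$ towards the endpoint. To restore (1), raise the labels of the endpoint's ancestors by $3\rho$ in all coordinates except $b_m$. The endpoint now has probability $a\ge\rho^2$. If it is an inner node, then $a\le2\rho$.

Take the subtree of $s$, without null children, and cut it at the endpoint. Add two unowned coordinates, equal to the probabilities of reaching and of missing the endpoint. Apply Lemma 1 with all leaves good and both parameters equal to some $e\le\rho^2/8$. Cut the result at the nodes shadowing leaves. By the two extra coordinates, leaves shadowing the endpoint have total probability within $O(e)$ of $a$, and at least $a-4e$.

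At each node not controlled by $i$, choose one spine child among the children that do not shadow side leaves. Choose it to maximize the probability of reaching a designated leaf, and turn the other children into side leaves. The side conditions make this possible. They also ensure that all children of nodes of $i$ shadow spine nodes, and that no designated side leaf is a child of a node of $m$.

Call the result an *$m$-piece*. It has two properties.

- Without steering, it ends in a spine leaf that does not shadow a goal with probability at most $3\rho$.
- Under $m$-steering, it ends in a designated leaf or a side leaf with probability at least $\rho^2/2$. This follows by backward induction from the choice of spine children.

**Stages.** An *$m$-stage* is a sequence of $m$-pieces. From the current shadow $s$, it first jumps to the last node of the same color in the sequence $s,\mathrm{next}(s),\mathrm{next}^2(s),\dots$ It then plays the $m$-piece of that node. Side leaves and shadows of goals end the whole construction.

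The jump does not increase $b_m$. After a designated leaf, the color just used cannot return along that sequence. So under $m$-steering, any $n$ consecutive pieces end the construction with probability at least $(\rho^2/2)^n$. Choose $L$ such that $L$ pieces fail to end it with probability at most $1/4$. Then take $e\le\rho/L$.

The stage stops after $L$ pieces. It also stops at the end of an earlier piece if a certain product has become at most $1/4$. This is the product of the probabilities of the steps taken during the stage by chance and by players other than $i$ and $m$. Under $m$-steering, the construction survives the stage with probability at most $1/4+1/4$.

In coordinate $b_m$, the errors of the stage total at most $Le\le\rho$. In any other coordinate, each piece contributes at most $5\rho$. Under $m'$-steering with $m'\ne m$, the stopping rule multiplies the probability of starting a piece by at most $4$. So the expected number of pieces is $O(1)$, from any node of the stage. The same holds without steering.

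**Rounds.** A *round* jumps to a spine node of minimal height in $\mathcal T$ among those of the current color. If that node is a goal, the construction ends. Otherwise the round copies one step of $\mathcal T$, and then plays an $m$-stage for each $m\ne i$. Then a new round begins.

At a node of $i$, every edge not yet used becomes a null child. It starts a new round from the corresponding child of the node's shadow.

After the first step of a round, all shadows are strict descendants of the node chosen for that round. So the minimal height of the current color decreases from round to round, and a branch contains at most $n$ rounds. This bounds the depth by a computable $N_1$.

Under any $m$-steering, and hence also without steering, a full round is survived with probability at most $1/2$. The expected total error is thus $O(k\rho)$.

Finally, at each node of a player other than $i$, mix the distribution with weight $\beta=\rho/N_1$ towards the spine child. This adds an error of at most $3\rho$. Raising the labels restores (1), and the precision is at most $\alpha$ when $\rho$ is small enough. ∎

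## G Proof of Lemma 6

**Clean trees.** For each history $h_0$ with $b_i(h_0)\le\theta+2\eta$, apply the cleaning of Appendix D to the infinite tree of $\sigma$ below $h_0$. Keep the null children of the nodes of $i$, and stop only at releasing or high nodes. Call the high, non-releasing leaves *lost*.

All nodes of these *clean trees* are in $A$. The labels $z^\circ=z+\alpha-3m$ satisfy (1) and lie between $z$ and $z+\alpha$. Every coarse color meeting $A$ contains a root. We use the following fact.

**(∗)** From a root, player $i$ cannot steer so that, almost surely, no releasing leaf is reached and every infinite branch has $\mu_i\ge\theta+\alpha$.

Indeed, lost leaves have probability at most $1/4$, and cleaning multiplies probabilities by at most $1.1$. So in the real game, with positive probability, such a deviation would give $\mu_i\ge\theta+\alpha$ while $b_i\le\theta+14\eta$ forever. But by Lévy's theorem, $\mu_i\le\liminf b_i$ almost surely under any deviation of $i$.

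**The induction.** We grow a set $Q$ of coarse colors and a set $W$ of states, both initially empty. Each state of $W$ is the root of a strike of strength $K$. Each color of $Q$ has a strike of strength $K$ with root label at most $z(h)+20\alpha$, for some $h$ of that color.

Given a desired strength $K'$, we will compute $K\ge K'$ such that one of the following holds:

- $Q$ contains the colors of all roots;
- $Q$ or $W$ can be enlarged, with strength $K'$ and a computable depth bound.

The number of enlargements is bounded in advance. So the successive strengths can be computed backwards from the required one, and the lemma follows.

**Free nodes.** An inner node of a clean tree is *eligible* unless it belongs to $i$ and some successor of its state is outside $W$. A node $s$ is *lingering* if its state lies in an end component with two properties:

- it is nonpositive for the cost $c+\alpha$;
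- each of its states has an eligible node with label within $2\alpha$ of $z^\circ(s)$.

A lingering node has a strike of strength $K-2C_1-1$ with root label $z^\circ(s)+2\alpha$. To build it, follow the profile of Proposition 1(c) at that constant label for $\lceil K/\alpha\rceil$ steps. Attach the strikes of $W$, as null children, to the other edges of $i$.

Call releasing leaves and lingering nodes *free*. Let $Q_0$ consist of the free nodes and the non-lost nodes with color in $Q$.

**Cheap nodes.** We consider traps that are subtrees of clean trees. List the players other than $i$ as $m_1,\dots,m_{k-1}$. Let $J_t(s)$ be the infimum, over the traps from $s$ with goals in $Q_{t-1}$, of the probability of a non-free goal under $m_t$-steering. It is $\infty$ if there is no such trap. Put $Q_t=\{s:J_t(s)<1/2\}$. The nodes of $Q_{k-1}$ are *cheap*.

By composing these traps, a cheap node has a single trap with goals in $Q_0$ in which non-free goals have probability less than $1/2$ under every $m$-steering.

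For each coordinate $d$, let $I_d(s)$ be the probability of a non-free goal from $s$ in this trap, with the owner of $d$, if any, steering along the spine. The labels $z^\circ_d+2\alpha+21\alpha I_d$ satisfy (1). At every goal they dominate the root label of the available strike.

Apply Lemma 5, raise the labels by $\alpha$, and graft those strikes at the goals. This gives a strike with root label at most $z+16\alpha$ and strength at least

$$K''=\beta^{N_1}(K-2C_1-1)-N_1 .$$

Its new nodes exceed the labels $z$ of their shadows by at most $26\alpha$.

With the labels $z^\circ+23\alpha$, the same construction applies to any node that has a trap with goals in $Q_0$. If the state of such a node is outside $W$, we enlarge $W$. So assume that all these states are in $W$.

**A finite-horizon value.** Let $T$ be an integer, fixed below in terms of $K'$, and choose $K$ so that $K''\ge K'+3T+1$.

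Let $\psi_t(s)=-\infty$ if $s$ is cheap. Otherwise, let $\psi_t(s)=0$ if $t=0$ or $s$ is lost. In the remaining cases, $\psi_t(s)$ is obtained from $c+\psi_{t-1}$ by taking the maximum over the children at nodes of $i$, and the expectation at other nodes.

A node of $i$ whose children are all cheap is cheap. Any other node with a cheap child is cheap. Hence $\psi_t\ge-2t$ at non-cheap nodes.

Suppose that a non-lost node with color outside $Q$ has $\psi_T\le-K'$. Copy the clean tree below it for $T$ steps, with labels $z^\circ+16\alpha$, replacing the first cheap nodes by their strikes. This is a strike of strength $K'$, and we enlarge $Q$. So assume that $\psi_T>-K'$ at all non-lost nodes with color outside $Q$.

We show that if some root has its color outside $Q$, then (∗) fails.

**The deviation.** From a node with color outside $Q$, player $i$ plays optimally for $\psi$ during $T$ steps. Unless a lost leaf is met, this leads to a non-cheap node.

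The player then performs excursions for $t=k-1,\dots,1$. Excursion $t$ starts at a node outside $Q_t$, and ends at the first node outside $Q_{t-1}$. At a node of $i$, the player takes a child with $J_t=\infty$ if there is one. Otherwise, the player takes each child $s'$ with probability proportional to $q(s')J_t(s')$.

After the last excursion, the current node is lost or has its color outside $Q$. In the second case, the cycle starts again.

At nodes not controlled by $i$, the function $J_t$ does not decrease from parent to child. At nodes of $i$ where the player randomizes, $J_t(s)\le\sum q(s')J_t(s')$. This has three consequences.

- The function $J_t$ stays positive, so no free node is reached.
- Consider any initial part of the excursion along which $J_t$ is finite. Its probability is at most $J_t(\text{end})/J_t(\text{start})\le2$ times its probability without steering.
- Except possibly for the last step, every step starts at an eligible node. Indeed, a node with finite $J_t$ has a trap with goals in $Q_0$, so its state is in $W$.

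Cut an excursion into phases, each ending when $z^\circ$ has moved by more than $\alpha$. Without steering, the argument with $\Psi$ in Appendix A bounds the expected number of phases from any node. So that number has a computable exponential tail. By the second consequence, the same is true under the deviation.

For a given phase, let $U$ be the set of states of the eligible, non-lingering nodes with labels in its box. It contains no nonpositive end component for $c+\alpha$, since otherwise those nodes would be lingering. By Proposition 1(c), the sum of $c+\alpha$ over the phase is at least $-2C_1$, up to a martingale with bounded increments.

Over each block of $T$ steps, the sum of $c$ is at least $-K'$, again up to such a martingale. By the strong law of large numbers, there is a computable $K_0$, independent of $T$, with the following property. Almost surely on infinite branches, the cost of the first $t$ steps is at least

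$$-\alpha t-(K'+K_0)\,t/T-o(t).$$

This also covers an excursion that never ends, since it almost surely has finitely many phases.

Take $T\ge(K'+K_0)/\alpha$. Then the average cost has limit inferior at least $-2\alpha$, so $\mu_i\ge\theta+\alpha$. This contradicts (∗). ∎

## H Proof of Theorem 2

Let $N$ bound the depths in Lemma 4. The initial block is $B(\emptyset,v_0)$. A checkpoint of type $(S,\kappa)$ has the safe block $B(S,h_{S,\kappa})$.

Suppose that this checkpoint blames $i$. Then $i$ occurs in $S$. If $S$ begins with an entry for $i$, let $\theta$ be its level. Otherwise let $\theta=\inf_\kappa b_i$. In both cases, $(i,\theta)$ is a stack whose zone meets $\kappa$. Moreover, $g(\theta)+\alpha$ is at most the label $b_i$ of the checkpoint. In the second case, this is because the offset of $i$ in $S$ is at least $2\alpha$.

We build the main block from the strike of strength $2N+2C_0$ that Lemma 6 gives for $(i,\theta)$ and $\kappa$.

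1. Raise its labels by $(k+6)\alpha$, and give every node the label $b_i=g(\theta)+\alpha$.
2. Replace each leaf, with shadow $h$, by $B((i,\theta),h)$.
3. Add the missing edges of the other players as in Definition 7.

By Lemma 4, the result satisfies (1) and (C4).

For (C5), consider a pure steering by $i$. If it reaches a releasing leaf of the strike with positive probability, then the strict case of Lemma 4 gives $\mathbb E[b_i(\text{leaf})]<g(\theta)+\alpha$. Otherwise, we use that $g(\theta)+\alpha\ge\theta+3\alpha$. The strike contributes at most $-2N-2C_0$ to the expected sum of $\pi_i-b_i$, and the attached safe blocks contribute at most $N$.

Inner nodes of the strike have non-releasing shadows $h$, which therefore satisfy $b_i(h)\ge\theta-\eta$. So every node other than a checkpoint has a label at most $z(h)+O(k\alpha)$, for some history $h$. Since $\sigma$ is an $\varepsilon$-SPE, (C1) follows.

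The label of a checkpoint of type $(S,\kappa)$ is at least $z(h_{S,\kappa})$. With Lemmas 4 and 6, this gives (C3) for $\Delta=O(k\alpha)$. Condition (C2) holds by construction, and (C6) follows from item 3 of Lemma 4.

The number of blocks and their depths have bounds computable from the game and $\alpha$. ∎
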